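# Direct Certificates vs. Model Error Bounds: An Exponential Separation for Switched Systems Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Should stability be certified directly from data, or through an identified model and a bound on its error? For switched linear systems, recent experiments favor the second route. We prove that it can require exponentially more data. We consider one-step experiments with Gaussian initial states, hidden modes of probability at least $1/m$, and $\sigma$-sub-Gaussian noise of unknown law. On a family of three-dimensional systems with fixed noise level, a new direct method certifies stability from polynomially many samples in $m$. On the same family, every method that bounds the prediction error of a polynomial-size model in a quadratic norm, and then verifies robust stability, needs $2^{\Omega(m)}$ samples. In slowly growing dimension, a superpolynomial gap holds against polytopic and spectral-norm confidence sets of polynomial size. We also determine the minimax sample complexity of three tasks, for fixed dimension $n\ge2$, $m\ge16$ and accuracy $\epsilon\le\sigma<1$. It equals $(1+\Lambda/m)^{\Theta(m)}$, where $\Lambda=\sqrt{\sigma/\epsilon}\,\log m$ for certifying stability, $\Lambda=(\sigma/\epsilon)\log m$ for predicting successor states, and $\Lambda=(\sigma/\epsilon)m$ for identifying the modes.

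## 1 Introduction

There are two ways to obtain a stability guarantee for a system known only through data. An *indirect* method identifies a model, bounds its error, and checks that stability survives this error. A *direct* method builds a Lyapunov function from the data without estimating a model. For linear systems the two are closely related, and some formulations are equivalent [9, 10, 16].

Vuille, Berger and Jungers [25] asked what remains of this picture for switched linear systems with hidden modes and noisy measurements. They designed one method of each kind, and their indirect method needed less data in experiments. A comparison of two algorithms, however, cannot tell whether a difference is due to the algorithms or to the approaches themselves. That requires lower bounds valid for a whole class of methods. This paper provides them, and finds a large gap in the opposite direction.

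**Contributions.** We work with Gaussian initial states, modes of probability at least $1/m$ with $m\ge16$, and $\sigma$-sub-Gaussian noise of unknown law.

First, we prove lower bounds for indirect methods, whatever their identification algorithm and Lyapunov template (Section 3). Methods that bound the prediction error of a model of polynomial size need $2^{\Omega(m)}$ samples on a family in dimension three. Methods that enclose the modes in the convex hull of polynomially many spectral-norm balls need $\exp\exp(\Omega(\sqrt{\log m}))$ samples on a family with constant stability margin in dimension $O(\sqrt{\log m})$.

Second, we give a direct method that removes the effect of the noise and tolerates a small fraction of arbitrary outliers (Section 4). For fixed $\sigma<1$, it certifies both families from polynomially many samples (Theorem 16).

Finally, we determine the sample complexity of certification, prediction and identification (Theorem 18). In fixed dimension $n\ge2$, for accuracy $\epsilon\le\sigma<1$ and $\kappa=\sigma/\epsilon$, each equals $(1+\Lambda/m)^{\Theta(m)}$, uniformly in $m$ and $\kappa$:

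| Task | $\Lambda$ | Samples for fixed $\kappa$ |
|---|---|---|
| Certify stability | $\sqrt\kappa\,\log m$ | $m^{\Theta(\sqrt\kappa)}$ |
| Predict the successors | $\kappa\log m$ | $m^{\Theta(\kappa)}$ |
| Identify the modes | $\kappa m$ | $(1+\kappa)^{\Theta(m)}$ |

Our upper bounds are exponential in $n$, and the constants are not optimized. Running time is addressed only in Proposition 20.

### Related work

Direct probabilistic bounds on the joint spectral radius originate in [15] and were extended to noisy data in [1, 25]. The scheme of identification, error bound and robust analysis is studied for linear systems in [6] and for switched systems in [25]. That a model need only be accurate where it matters is a theme of identification for control [11]. Gaps in favor of model-based methods are known for the linear quadratic regulator [24] and in reinforcement learning [23]. We know of no earlier separation for switched systems.

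Our data form a mixture of linear regressions with vector responses. Moment matching gives exponential lower bounds for Gaussian mixtures [20] and optimal rates for a fixed number of components [12, 26]. Our lower bounds use this technique. For scalar responses, recovering $m$ slopes to accuracy of order $\sigma m^{-2/3}$ can take $\exp(\Omega(m^{2/3}))$ samples [8, Section 8.11], although with Gaussian noise the law of the data can be learned in polynomial time [4]. For vector responses, Masten [18] showed that the law of a random coefficient matrix need not be identifiable. Theorem 9 and our identification lower bound exploit finite versions of this ambiguity.

Fourier methods for random coefficients and mixtures appear in [2, 5, 21]. Our test for excluding a successor is a band-limited form of the classical bound on the mass of an atom by the Christoffel function [17].

### Notation

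We write $|x|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $\|A\|$ for the spectral norm. For $P\succ0$, $\|\cdot\|_P$ denotes the norm $(x^\top Px)^{1/2}$ and the induced matrix norm. For a polynomial $R$, $\|R\|_1$ is the sum of the absolute values of its coefficients. $T_k$ is the Chebyshev polynomial of degree $k$, and $[q]=\{1,\dots,q\}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We set
$$\Gamma(\Lambda)=m\log(1+\Lambda/m).$$
This function is concave and satisfies $\min(\Lambda,m)\log2\le\Gamma(\Lambda)\le\Lambda$.

## 2 Problem Statement

A switched linear system is given by a finite set $\mathcal A=\{A_j\}\subseteq\mathbb R^{n\times n}$ of *modes*. The possible successors of a state $x$ form the set $\mathcal Ax=\{Ax:A\in\mathcal A\}$. The system is stable when its joint spectral radius (JSR) $\rho(\mathcal A)$ is less than one. For every bounded set of matrices [13, Proposition 1.4],
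$$\rho(\mathcal A)=\inf_{\|\cdot\|_*}\ \sup_{x\ne0,\ A\in\mathcal A}\frac{\|Ax\|_*}{\|x\|_*},\tag{1}$$
where the infimum is over all norms. Hence, if $\rho(\mathcal A)<1$, all matrices in $\operatorname{conv}\mathcal A$ are nonexpansive for a common norm.

Let $\mathcal A_\epsilon=\{A+E:A\in\mathcal A,\ \|E\|\le\epsilon\}$. We say that $\mathcal A$ has *margin* $\epsilon$ if $\rho(\mathcal A_\epsilon)<1$.

### 2.1 Random data collection

We observe $N$ independent pairs $(x,y)$ with
$$y=A_jx+w,\qquad x\sim\mathcal N(0,I).$$
The state $x$, the mode $j$ and the noise $w$ are independent. The mode and the noise are not observed, and their laws are unknown.

**Assumption 1 (Mode excitation).** Each mode has probability $p_j\ge1/m$, for a known integer $m\ge16$. In particular, there are at most $m$ modes.

**Assumption 2 (Noise tail).** For a known $\sigma>0$, $\mathbb Ee^{\xi^\top w}\le e^{\sigma^2|\xi|^2/2}$ for all $\xi\in\mathbb R^n$.

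A system, together with its mode probabilities and noise law, is *admissible* if both assumptions hold.

**Remark 3.** This is the setting of [25], except that the initial states are Gaussian rather than uniform on the sphere, and the tail bound is sub-Gaussian. Section 5.3 returns to the sphere.

### 2.2 Two useful results

**Lemma 4.** *Let $\|\cdot\|_*$ be a norm with $\max_{|z|=1}\|z\|_*=1$. If all matrices $\bar A+E$ with $\|E\|\le r$ are nonexpansive for it, then $r|x|\le\|x\|_*\le|x|$ for all $x$.*

**Proof.** Take $|z|=\|z\|_*=1$ and $E=rzx^\top/|x|$. Then $2r|x|=\|(\bar A+E)x-(\bar A-E)x\|_*\le2\|x\|_*$. The upper bound is the normalization. ∎

The second result, proved in Appendix A, says that matching moments make two systems hard to distinguish.

**Proposition 5.** *Let the noise be $\mathcal N(0,\sigma^2I)$. Consider two systems whose random modes are $A_0+D$ and $A_0+D'$, with $A_0$ fixed. Let $\Pi$ be an orthogonal projection of rank $d\ge1$. Assume that, for every $x$,*

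- *$|Dx|\le t|\Pi x|$ and $|D'x|\le t|\Pi x|$;*
- *$Dx$ and $D'x$ have the same moments of order less than $q$.*

*Then, for every $\vartheta\in(0,1]$, the total variation (TV) distance between the two laws of $(x,y)$ is at most*
$$2^{d/2}\left(2\vartheta t^2/\sigma^2\right)^{\vartheta q/2}.\tag{2}$$
*The same bound holds for the laws of $y$ given any fixed $x$ with $|x|\le1$.*

For $t=\sigma/3$ and $\vartheta=1$, the bound is at most $2^{d/2-q}$. We will also use that $N$ independent experiments multiply the TV distance by at most $N$. The systems in the lower bounds of Sections 3 and 5.2 all have noise $\mathcal N(0,\sigma^2I)$.

## 3 Indirect Approach

An indirect method transfers stability from a model to the true system through an error bound. We formalize this as follows.

**Definition 6.** An *uncertain model of size $M$* is a set
$$\mathcal U=\bigcup_{k\in[M]}\{A:\|A-\hat A_k\|_P\le r_k\},$$
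where $P\succ0$, $\hat A_k\in\mathbb R^{n\times n}$ and $r_k\ge0$. It is *stable* if $\rho(\mathcal U)<1$. We say that it

- *covers the transitions* of $\mathcal A$ if $\mathcal Ax\subseteq\mathcal Ux$ for all $x$;
- *covers the modes* of $\mathcal A$ if $\mathcal A\subseteq\operatorname{conv}\mathcal U$.

An *indirect method of size $M$* is any algorithm, possibly randomized, that maps the data to such a model.

By (1), either kind of covering gives $\rho(\mathcal A)\le\rho(\mathcal U)$. The first says that each successor of $x$ is predicted by some $\hat A_k$ within $r_k\|x\|_P$. It idealizes the method of [25], which validates such a bound on most of the sphere and inflates the result to account for the rest. The second includes polytopic confidence sets and the norm-bounded sets of [6].

### 3.1 Bounding the prediction error

Let $n=3$, $\sigma\in(0,1)$ and $M\ge m\ge27$. Set
$$q=\Big\lfloor\frac{m-24}3\Big\rfloor,\qquad \tau=\Big(\frac{\sigma}{500M}\Big)^2,\qquad\gamma=1-\tau.$$
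Let $v_i(a)$ be the vector $(1,1,1)^\top$ with its $i$th entry replaced by $a$. For $\phi\in[0,2\pi)$, consider the system with the equally likely modes
$$\gamma\,ve_i^\top\quad(v\in\{\pm1\}^3,\ i\in[3]),\qquad\gamma\,v_i(a_j)e_1^\top\quad(i\in[3],\ j\in[q]),$$
where $a_j=\frac\sigma3\cos(\phi+2\pi j/q)$. These systems form the family $\mathcal F_1$. They are admissible and contract the norm $\|\cdot\|_\infty$ by the factor $\gamma$.

**Theorem 7.** *Suppose that, on each system of $\mathcal F_1$, an indirect method of size $M$ returns with probability at least $2/3$ a stable model that covers the transitions. Then $N\ge2^{m/3-11}$.*

The first group of modes forces the unit ball of any Lyapunov norm to be nearly a cube. The second group places successors along its edges. The following lemma shows that only small error ellipsoids fit there.

**Lemma 8.** *Suppose that the unit ball of $\|\cdot\|_P$ contains $[-1,1]^3$. If the ellipsoid $\{z:\|z-b\|_P\le r\}$ lies in $\gamma^{-1}[-1,1]^3$ and contains a point with two coordinates equal to $\gamma$, then $r\le\sqrt{5\tau}$.*

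**Proof.** We may assume that $r>0$ and that the two coordinates are the first two. The support function of the ellipsoid is $u\mapsto u^\top b+f(u)$, where $f(u)=r\|u\|_{P^{-1}}\ge r\sum_i|u_i|$. Put $\alpha_i=f(e_i)$. The hypotheses give
$$|b_i|+\alpha_i\le1/\gamma,\qquad b_1+b_2+f(e_1+e_2)\ge2\gamma.$$
Thus $0\le\alpha_1+\alpha_2-f(e_1+e_2)\le2/\gamma-2\gamma$. Since $f$ comes from an inner product,
$$4r^2\le\alpha_1\alpha_2\,f\Big(\frac{e_1}{\alpha_1}-\frac{e_2}{\alpha_2}\Big)^2=(\alpha_1+\alpha_2)^2-f(e_1+e_2)^2\le\Big(\frac2\gamma-2\gamma\Big)\frac4\gamma.$$
Hence $r^2\le2(\gamma^{-2}-1)\le5\tau$. ∎

**Proof of Theorem 7.** Fix a stable model $\mathcal U$. We show that it covers the transitions for at most a third of the values of $\phi$.

Let $x$ be a vertex of the cube with maximal $P$-norm and $x_1=1$. Rescale $P$ so that $\|x\|_P=1$, and choose $i$ with $\|e_i\|_P\ge1/3$. These choices depend only on the model. Take a norm for which $\mathcal U$ is nonexpansive, normalized by $\max_{v\in\{\pm1\}^3}\|v\|_*=1$.

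Suppose that $\mathcal U$ covers the transitions for $\phi$. Then the true modes are nonexpansive too. The modes $\gamma ve_l^\top$ and convexity give
$$\gamma\|z\|_\infty\le\|z\|_*\le\|z\|_\infty\qquad\text{for all }z.$$
Therefore each ellipsoid $E_k=\{z:\|z-\hat A_kx\|_P\le r_k\}\subseteq\mathcal Ux$ lies in $\gamma^{-1}[-1,1]^3$. One of them contains the successor $\gamma v_i(\frac\sigma3\cos\phi)$, and its radius is at most $\sqrt{5\tau}$ by Lemma 8.

For each $k$ with $r_k\le\sqrt{5\tau}$, the interval $\{a:\gamma v_i(a)\in E_k\}$ has length at most $6r_k/\gamma\le15\sqrt\tau$. So $\cos\phi$ lies in a set $J\subseteq[-1,1]$ that depends only on the model and has measure $|J|\le45M\sqrt\tau/\sigma=0.09$. For uniform $\phi$, the density of $\cos\phi$ increases toward $\pm1$. Hence
$$\Pr(\cos\phi\in J)\le\tfrac2\pi\arccos(1-|J|/2)\le\sqrt{|J|}\le\tfrac13.$$

Next, for $j$ uniform in $[q]$, the moments of $a_j$ of order less than $q$ do not depend on $\phi$. Apply Proposition 5 with $d=1$ to the modes $\gamma v_l(a_j)e_1^\top$, separately for each $l\in[3]$. It shows that any two systems of $\mathcal F_1$ have data laws within $2^{1/2-q}$ in TV.

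Now draw $\phi$ uniformly. If the method is given data from the system with $\phi=0$, its output is independent of $\phi$, so it succeeds for $\phi$ with probability at most $1/3$. With the correct data it succeeds with probability at least $2/3$. Hence $N2^{1/2-q}\ge1/3$, and $q\ge(m-26)/3$ gives the claim. ∎

### 3.2 Confidence sets for the modes

The margin of $\mathcal F_1$ shrinks polynomially with $M$. For confidence sets in matrix space, a superpolynomial bound holds at constant margin.

**Theorem 9.** *Fix $\sigma\in(0,1)$ and $a\ge1$. For all large $m$, there is a family $\mathcal F_2$ of admissible systems with margin $\sigma/384$, in dimension $n=O(\sqrt{\log m})$, with the following property. Suppose that, on each of them, an indirect method of size $M\le m^a$ with $P=I$ returns with probability at least $2/3$ a stable model that covers the modes. Then*
$$N\ge\exp\exp\big(\Omega(\sqrt{\log m})\big).$$
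*The implied constants depend only on $\sigma$ and $a$.*

The proof needs a small set of rotations that imitates a uniformly random one. The following lemma is a simple weighted analogue of the designs in [14], proved in Appendix B.

**Lemma 10.** *For $d\ge2$ and $q\ge1$, there is a distribution on matrices $Q_j\in SO(d)$, with probabilities $\pi_j\ge1/(96q^{4d})$, such that for every unit $x$ the vector $Q_jx$ has the same moments of order less than $q$ as a uniform unit vector.*

We also use concentration on $SO(d)$ [19, Theorem 5.17]. If $Q$ is Haar distributed and $f$ is $\ell$-Lipschitz for the Frobenius norm, then
$$\Pr\big(f(Q)\ge\mathbb Ef(Q)+s\big)\le e^{-(d-2)s^2/(24\ell^2)}.\tag{3}$$

**Proof of Theorem 9.** Let $d=\lceil C\sigma^{-2}\sqrt{a\log m}\rceil$ with $C$ large, and set
$$n=2d,\quad q=\lfloor(m/192)^{1/(4d)}\rfloor,\quad t=\frac\sigma3,\quad L=\frac{12}\sigma,\quad\epsilon=\frac1{32L}=\frac\sigma{384}.$$
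Let $W$ be a $\frac12$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. The maximum of any seminorm on $W$ is at least half its maximum on the sphere. For each $Q\in SO(d)$, the family contains the system with modes
$$A_j=\begin{pmatrix}0&LI+tQQ_j\\0&0\end{pmatrix}\qquad\text{and}\qquad\epsilon uv^\top\quad(u,v\in W).$$
The mode $A_j$ has probability $\pi_j/2$, and the others share the remaining half equally. For large $m$ we have $2\cdot25^n\le m$, so the system is admissible.

*Margin.* Write $x=(x',x'')$ and consider the norm $|x'|/(4L)+|x''|$, which lies between $|x|/(4L)$ and $2|x|$. Each $A_j$ has induced norm at most $1/3$. Each matrix of spectral norm at most $\epsilon$ has induced norm at most $1/4$. Thus $\rho(\mathcal A_\epsilon)\le7/12$.

*A fixed model rarely covers.* Suppose that $\mathcal U$ is stable and covers the modes. Take a norm for which $\operatorname{conv}\mathcal U$ is nonexpansive, normalized as in Lemma 4. The modes $\epsilon uv^\top$ give $\epsilon|x|/4\le\|x\|_*\le|x|$. Hence $\|\hat A_k\|\le4/\epsilon=128L$ for all $k$.

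There are convex weights $\theta_k$ such that $A_1$ is within $r=\sum_k\theta_kr_k$ of $\sum_k\theta_k\hat A_k$. The whole ball of radius $r$ around this matrix lies in $\operatorname{conv}\mathcal U$. Lemma 4 then gives $r|A_1x|\le\|A_1x\|_*\le|x|$. Since $\|A_1\|\ge L/2$, we get $r\le2/L=t/2$.

Let $LI+G_k$ be the upper right block of $\hat A_k$. Then $\|tQQ_1-\sum_k\theta_kG_k\|\le t/2$. So, for some $k$,
$$\|G_k\|\le129L\qquad\text{and}\qquad\operatorname{tr}\big((QQ_1)^\top G_k\big)\ge td/2.$$
For a fixed model and Haar distributed $Q$, this trace has mean zero and Lipschitz constant at most $129L\sqrt d$. By (3), such a $k$ exists with probability at most $Me^{-c\sigma^4d^2}\le1/3$.

*Conclusion.* By Lemma 10 and Proposition 5, any two systems of the family have data laws within $2^{d/2-q}$ in TV. As in Theorem 7, $N\ge2^{q-d/2}/3$. Since $q=\exp(\Omega(\sqrt{\log m}))$, the claim follows. ∎

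## 4 Direct Approach

The direct method computes, for each state $x$, a set $\mathcal S(x)$ that contains all successors of $x$. It then imposes a Lyapunov inequality on these sets. No mode is estimated, and no sample is assigned to a mode.

### 4.1 Removing the noise

The noise-free successor of $x$ has characteristic function
$$\varphi(\xi,x)=\sum_jp_je^{\mathrm i\xi^\top A_jx}.$$

**Proposition 11.** *Let $K\ge n+\log m$, $\beta\in(0,1)$ and $N\ge e^{CK}\log(2/\beta)$. There is an estimator $\hat\varphi$ such that, for every admissible system, with probability at least $1-\beta$,*
$$|\hat\varphi(\xi,x)-\varphi(\xi,x)|\le e^{-K}\qquad\text{for all }|x|=1,\ |\xi|\le K/\sigma.\tag{4}$$
*This remains true if a fraction at most $e^{-CK}$ of the pairs is replaced arbitrarily.*

**Proof.** Let $h=e^{-C_0K}$, with $C_0$ a large absolute constant. Half-spaces of $\mathbb R^{2n}$ have VC dimension $2n+1$. So, with probability at least $1-\beta$, their empirical and true probabilities differ uniformly by at most $C\sqrt{(n+\log(1/\beta))/N}$ [7, Chapters 2–4]. Under our hypotheses this discrepancy is at most $h^2$, outliers included. We use nothing else about the data.

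*Step 1: a windowed statistic.* Let $\psi(s)=e^{\mathrm is-h^2s^2/2}$ and
$$\Psi(\xi,\eta)=\frac1N\sum_{i=1}^N\psi(\xi^\top y_i-\eta^\top x_i).$$
Since $\int|\psi'|\le5/h$, integration by parts shows that $\Psi(\xi,\eta)$ is within $5h$ of $\mathbb E\psi(\xi^\top y-\eta^\top x)$, for all $\xi$ and $\eta$.

Let $\chi$ be the characteristic function of $w$, and let $Z\sim\mathcal N(1,h^2)$. Since $\psi(s)=\mathbb Ee^{\mathrm iZs}$,
$$\mathbb E\psi(\xi^\top y-\eta^\top x)=\mathbb E_Z\Big[\chi(Z\xi)\sum_jp_je^{-Z^2|A_j^\top\xi-\eta|^2/2}\Big].$$
For all real $z$ and $r$, we have $|e^{-z^2r^2/2}-e^{-r^2/2}|\le2|z-1|$. Indeed, this is trivial for $|z-1|\ge\frac12$, and otherwise the derivative in $z$ is at most $4/e$ in absolute value. Consequently,
$$|\Psi(\xi,\eta)-\tilde\chi(\xi)F(\xi,\eta)|\le7h,\qquad F(\xi,\eta):=\sum_jp_je^{-|A_j^\top\xi-\eta|^2/2},$$
where $\tilde\chi(\xi)=\mathbb E\psi(\xi^\top w)$ has modulus at most one.

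*Step 2: Fourier inversion.* Let $\tilde\Psi$ equal $\Psi$ where $|\Psi|>14h$, and zero elsewhere. In both cases,
$$|\tilde\Psi-\tilde\chi F|\le\min(21h,F)\le\sqrt{21h}\sum_j\sqrt{p_j}\,e^{-|A_j^\top\xi-\eta|^2/4}.$$
Define
$$G(\xi,v)=(2\pi)^{-n/2}e^{|v|^2/2}\int\tilde\Psi(\xi,\eta)e^{\mathrm i\eta^\top v}\,d\eta.$$
The same transform maps $F$ to $\varphi(\xi,v)$. Hence, for $|v|\le\sqrt K$,
$$|G(\xi,v)-\tilde\chi(\xi)\varphi(\xi,v)|\le e^{K/2}2^{n/2}\sqrt{21hm}\le5e^K\sqrt h=:\delta.\tag{5}$$

*Step 3: a frequency that survives the noise.* Fix a unit vector $u$. The function $f(\zeta)=\chi(\zeta\sqrt Ku/\sigma)$ is entire, with $f(0)=1$ and $|f(\zeta)|\le e^{K|\zeta|^2/2}$. The two-constants theorem [22, Section 4.3], applied in the disc of radius 3 slit along $[1,2]$, gives an absolute $\omega\in(0,1)$ with
$$|f(0)|\le\big(\max_{[1,2]}|f|\big)^{\omega}\big(\max_{|\zeta|=3}|f|\big)^{1-\omega}.$$
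So $|\chi(su)|\ge e^{-C_1K}$ for some $s\in[\sqrt K/\sigma,2\sqrt K/\sigma]$, with $C_1$ absolute. On this interval, $|\tilde\chi(su)-\chi(su)|\le h^2s^2\sigma^2/2\le2h^2K$. By (5) and the continuity of $\chi$, if $C_0$ is large enough, some rational $s$ in the interval satisfies $|G(su,0)|\ge e^{-C_1K}/2$.

For $\xi\ne0$, let $u=\xi/|\xi|$ and take the first such $s$ in a fixed enumeration. Set
$$\hat\varphi(\xi,x)=\frac{G(su,|\xi|x/s)}{G(su,0)},\qquad\hat\varphi(0,x)=1.$$
We have $\varphi(su,|\xi|x/s)=\varphi(\xi,x)$ and $|\xi|/s\le\sqrt K$. By (5), the error is at most $4\delta e^{C_1K}$, which is at most $e^{-K}$ for large $C_0$. ∎

### 4.2 From the estimate to successor sets

A *test function* is a nonnegative function $g(z)=\int e^{\mathrm i\xi^\top z}d\lambda(\xi)$, where $\lambda$ is a complex measure on $\{|\xi|\le K/\sigma\}$ with total variation $\|\lambda\|$. For $|x|=1$, let $\mathcal S(x)$ be the set of points $z$ such that
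$$g(z)\le m\Big(\operatorname{Re}\int\hat\varphi(\xi,x)\,d\lambda(\xi)+e^{-K}\|\lambda\|\Big)\tag{6}$$
for all test functions.

Call a system *consistent* if it satisfies Assumption 1 and its function $\varphi$ satisfies (4). The next theorem is deterministic and applies to every consistent system.

**Theorem 12.** *Let $\mathcal A$ be consistent, $0<\epsilon\le\sigma$ and $\kappa=\sigma/\epsilon$.*

1. *$\mathcal Ax\subseteq\mathcal S(x)$ for all unit $x$.*
2. *If $K\ge C\,\Gamma(\sqrt\kappa\log m)$, then $\mathcal S(x)\subseteq\operatorname{conv}(\mathcal Ax)+\epsilon\mathbb B$ for all unit $x$.*
3. *If $K\ge Cn\,\Gamma(\kappa\log m)$, then $\mathcal S(x)\subseteq\mathcal Ax+\epsilon\mathbb B$ for all unit $x$.*
4. *If $K\ge Cn\,\Gamma(\kappa m)$, then every matrix $A'$ with $A'x\in\mathcal S(x)$ for all unit $x$ is within $\epsilon$ of a mode.*

The proof uses two lemmas. The first excludes a point by means of a polynomial that is small at the nearby successors.

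**Lemma 13.** *Let $\mathcal A$ be consistent, $|x|=1$ and $z\in\mathbb R^n$. Let $U\in\mathbb R^{d\times n}$ have orthonormal rows, and put $b_j=U(z-A_jx)/\sigma$. Let $H\ge\log m$ be an integer with $K\ge26H\sqrt d$. Suppose that a real polynomial $R$ on $\mathbb R^d$ satisfies*
$$R(0)=1,\quad\deg R\le H,\quad\|R\|_1\le e^H,\quad|R(b_j)|\le1/m\ \text{ whenever }\|b_j\|_\infty\le1.$$
*Then $z\notin\mathcal S(x)$.*

**Proof.** For $b=(s_1,\dots,s_d)$, let $\Omega(b)=\prod_l(\sin s_l)/s_l$, and put $f=R\,\Omega^{13H}$. Both $\sin s$ and $(\sin s)/s$ are Fourier transforms of measures of total variation one on $[-1,1]$. Expanding $R$ into monomials shows that $f$ is the transform of a measure of total variation at most $e^H$ on $[-13H,13H]^d$. Hence
$$g(z')=f\big(U(z-z')/\sigma\big)^2$$
is a test function, with $\|\lambda\|\le e^{2H}$ and $g(z)=1$.

If $\|b_j\|_\infty\le1$, then $|f(b_j)|\le1/m$. Otherwise $|\Omega(b_j)|\le\sin1$. Since $|R\,\Omega^H|\le e^H$ everywhere, we then have $|f(b_j)|\le e^H(\sin1)^{12H}\le e^{-H}\le1/m$. By (4), the right side of (6) is at most $m(m^{-2}+2e^{2H-K})<1$. ∎

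The second lemma builds the polynomial. It damps the points near the origin with a Chebyshev polynomial and cancels the others exactly.

**Lemma 14.** *Let $\theta\in(0,1]$ and $\Lambda=\theta^{-1}\log m$. Given at most $m$ points $s_j\in[\theta^2,1]$, there is a real polynomial $R$ with $R(0)=1$, $|R(s_j)|\le1/m$ for all $j$, and $\deg R+\log\|R\|_1\le C\,\Gamma(\Lambda)$.*

**Proof.** Let $k=\lceil2\min(\Lambda,m)\rceil$ and $t=\min(1,m^2/\Lambda^2)$. Then $\theta^2\le t$ and $k\theta/\sqrt t\ge2\log m$. Set
$$R(s)=\frac{T_k\big(1+(\theta^2-s)/t\big)}{T_k(1+\theta^2/t)}\prod_{j:\,s_j>t}\Big(1-\frac s{s_j}\Big).$$
For $r\in[0,1]$, we have $T_k(1+r^2)\ge\frac12(1+r)^k\ge\frac12\,2^{kr}$. So the denominator is at least $\frac12\,2^{2\log m}\ge m$. On $[\theta^2,t]$, the numerator and the product are bounded by one. This gives the required values.

The recurrence $T_{k+1}(s)=2sT_k(s)-T_{k-1}(s)$ bounds the coefficient norm of the numerator by $(7/t)^k$. The product is empty unless $t<1$, and then it has at most $m\le k$ factors. Hence $\deg R\le2k$ and $\|R\|_1\le(7/t)^{2k}$. Finally, $k\log(7/t)\le C\,\Gamma(\Lambda)$, both for $\Lambda\le m$ and for $\Lambda>m$. ∎

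**Proof of Theorem 12.** *Item 1.* Since $g\ge0$, we have $g(A_jx)\le m\sum_lp_lg(A_lx)=m\int\varphi\,d\lambda$. With (4), this gives (6).

*Item 2.* If $z\notin\operatorname{conv}(\mathcal Ax)+\epsilon\mathbb B$, some unit $u$ satisfies $b_j=u^\top(z-A_jx)/\sigma\ge1/\kappa$ for all $j$. Apply Lemma 14, with $\theta=\kappa^{-1/2}$, to the points $b_j\le1$. Then apply Lemma 13 with $U=u^\top$.

*Item 3.* Let $z\notin\mathcal Ax+\epsilon\mathbb B$ and $U=I$. Whenever $\|b_j\|_\infty\le1$, we have $|b_j|^2/n\in[\theta^2,1]$ with $\theta=1/(\kappa\sqrt n)$. Let $R_0$ be given by Lemma 14 for these points, and let $R(b)=R_0(|b|^2/n)$, so that $\|R\|_1\le\|R_0\|_1$. By the concavity of $\Gamma$, Lemma 13 applies with $H\le C\sqrt n\,\Gamma(\kappa\log m)$.

*Item 4.* Suppose that $\|A'-A_j\|>\epsilon$ for all $j$. Draw independent uniform unit vectors $u$ and $x$, and let $b_j=u^\top(A'-A_j)x/\sigma$. For any fixed unit $v$, $\mathbb E|v^\top x|^{-1/2}\le Cn^{1/4}$. Moreover, $|(A'-A_j)x|\ge\epsilon|v_j^\top x|$ for a top right singular vector $v_j$. Hence $\mathbb E|b_j|^{-1/2}\le C\sqrt{n\kappa}$, and Jensen's inequality gives
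$$\mathbb E\sum_j\log(1+|b_j|^{-1})\le2m\log(1+C\sqrt{n\kappa})\le Cn\,\Gamma(\kappa m).$$
Fix $u$ and $x$ for which the sum satisfies this bound. Lemma 13 with $R(b)=\prod_j(1-b/b_j)$ gives $A'x\notin\mathcal S(x)$. ∎

### 4.3 Overall direct framework

> **Algorithm 1: Direct stability certification**
>
> **Input:** the data, $m$, $\sigma$, and a level $K\ge n+\log m$.
>
> 1. Compute $\hat\varphi$ as in Proposition 11. Return $+\infty$ if it is undefined.
> 2. Form the sets $\mathcal S(x)$ from (6).
> 3. Return the infimum $\bar\rho$ of all $\gamma$ for which some norm satisfies $\|z\|_*\le\gamma\|x\|_*$ for all unit $x$ and all $z\in\mathcal S(x)$.

**Theorem 15.** *Consider an admissible system, and let $N\ge e^{CK}\log(2/\beta)$. With probability at least $1-\beta$, even with a fraction $e^{-CK}$ of arbitrary outliers, Algorithm 1 returns $\bar\rho\ge\rho(\mathcal A)$. On the same event, $\bar\rho\le\rho(\mathcal A_\epsilon)$ for every $\epsilon\in(0,\sigma]$ such that $K\ge C\,\Gamma(\sqrt{\sigma/\epsilon}\,\log m)$.*

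**Proof.** By Proposition 11 and items 1 and 2 of Theorem 12, $\mathcal Ax\subseteq\mathcal S(x)\subseteq\operatorname{conv}(\mathcal A_\epsilon x)$. Apply (1). ∎

## 5 Comparison of the Two Approaches

### 5.1 Separation

**Theorem 16.** *Let $\sigma\in(0,1)$. For a suitable $K$, Algorithm 1 gives a JSR bound that is valid with confidence $2/3$ on every admissible system, and that is below one with probability at least $2/3$ in the following cases.*

1. *On each system of $\mathcal F_1$, with $N\le(M/\sigma)^C$. The indirect methods of Theorem 7 need $N\ge2^{m/3-11}$.*
2. *On each system of $\mathcal F_2$, for large $m$, with $N\le m^C$. The indirect methods of Theorem 9 need $N\ge\exp\exp(\Omega(\sqrt{\log m}))$.*

**Proof.** Validity follows from Theorem 15. So does item 2, because $\sigma/\epsilon=384$ and $n\le\log m$ for large $m$.

For item 1, take $K=C\log(1/\tau)$ and suppose that (4) holds. Let $|x|=1$, so that $\|x\|_\infty\ge1/2$. Suppose that $u^\top z>(1-\tau/2)\|x\|_\infty$ for some $u=\pm e_l$. We show that $z\notin\mathcal S(x)$.

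For every mode $A$, the number $u^\top Ax$ is either one of the six values $\pm\gamma x_i$, or at most $\|x\|_\infty/3$. So $u^\top(z-Ax)/\sigma$ is either one of six numbers $s_1,\dots,s_6\ge\tau/4$, or at least $1/4$. Let
$$R(s)=(1-s)^k\prod_{i=1}^6(1-s/s_i).$$
Then $\|R\|_1\le2^k(5/\tau)^6$, and $|R|\le(3/4)^k(4/\tau)^6$ on $[1/4,1]$. As $m\le1/\tau$, the last bound is at most $1/m$ for some $k=O(\log(1/\tau))$. Lemma 13 gives $z\notin\mathcal S(x)$. The norm $\|\cdot\|_\infty$ therefore yields $\bar\rho\le1-\tau/2$. ∎

**Remark 17.** The cost lies in the error bounds of Definition 6, rather than in fitting a model. Suppose that (4) holds and that $K$ is as in item 2 of Theorem 12. Apply that theorem to both $\mathcal A$ and any consistent model $\hat{\mathcal A}$. It gives
$$\mathcal Ax\subseteq\operatorname{conv}(\hat{\mathcal A}_\epsilon x)\subseteq\operatorname{conv}(\mathcal A_{2\epsilon}x),\qquad\text{hence}\qquad\rho(\mathcal A)\le\rho(\hat{\mathcal A}_\epsilon)\le\rho(\mathcal A_{2\epsilon}).$$
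So a model-based method attains the same general sample bound if it claims accuracy only for the convex hull of the successors. Its modes may all be wrong.

### 5.2 Sample complexity of certification, prediction and identification

Consider three tasks, each to be solved with probability at least $2/3$ on every admissible system.

- **Certification.** Answer "stable" if $\mathcal A$ has margin $\epsilon$, and do not if $\rho(\mathcal A)\ge1$.
- **Prediction.** Return $\hat{\mathcal A}$ such that $\hat{\mathcal A}x$ and $\mathcal Ax$ are within Hausdorff distance $\epsilon$ for all unit $x$.
- **Identification.** Return $\hat{\mathcal A}$ within Hausdorff distance $\epsilon$ of $\mathcal A$ in spectral norm.

The *sample complexity* $N^\star$ of a task is the least $N$ for which some algorithm, given $n,m,\sigma$ and $\epsilon$, solves it.

**Theorem 18.** *Let $n\ge2$, $m\ge16$, $0<\epsilon\le\sigma<1$ and $\kappa=\sigma/\epsilon$. Let $\Lambda=\sqrt\kappa\log m$ for certification, $\Lambda=\kappa\log m$ for prediction, and $\Lambda=\kappa m$ for identification. In each case,*
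$$\frac16\Big(1+\frac\Lambda m\Big)^{cm}\le N^\star\le\Big(1+\frac\Lambda m\Big)^{Cnm}.$$
*For certification, the upper bound improves to $e^{Cn}(1+\Lambda/m)^{Cm}$. The lower bounds hold even when the noise is known to be $\mathcal N(0,\sigma^2I)$.*

**Proof.** *Upper bounds.* For certification, use Theorem 15 with $K=C(n+\Gamma(\Lambda))$ and accept if $\bar\rho<1$. For the other tasks, take $K=Cn\,\Gamma(\Lambda)$ and return any consistent system. With probability at least $2/3$, the true system is consistent too. Items 1 and 3, or items 1 and 4, of Theorem 12 then apply in both directions.

*Lower bounds.* If two admissible systems require incompatible answers and their data laws are within $\eta$ in TV, then $N^\star\ge1/(3\eta)$.

For identification, let $O_j$ be the rotation of the plane by $2\pi j/m$, and let $S$ be a reflection. Consider the uniform systems $\{2\epsilon O_j\}_{j\in[m]}$ and $\{2\epsilon O_jS\}_{j\in[m]}$, padded with zeros. A rotation and a reflection are at distance $2$, so the systems are at Hausdorff distance $4\epsilon$.

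In both systems, the successors of a given state form a regular $m$-gon on the same circle. Their moments of order less than $m$ are those of the uniform law on that circle. Proposition 5 with $t=2\epsilon$, $d=2$ and $\vartheta=1/16$ gives $\eta\le2(2\kappa^2)^{-m/32}$. Thus $N^\star\ge\frac16(1+\kappa)^{m/32}$.

For the other two tasks, write $\Lambda=\ell\log m$, with $\ell=\sqrt\kappa$ or $\ell=\kappa$. If $\ell<72$, compare $\{0\}$ with $\{0,3I\}$, where $3I$ has probability $1/m$. This gives $N^\star\ge m/3\ge\frac13e^{\Gamma(\Lambda)/72}$.

Now let $\ell\ge72$, and set
$$k=\Big\lfloor\min\Big(\frac m8,\frac\Lambda{72}\Big)\Big\rfloor\ge2,\qquad\theta=\min\Big(1,\frac{\log m}{4k}\Big).$$
Then $\ell\theta\ge\max(18,\Lambda/m)$. Consider the nodes
$$s_i=\theta^2+\tfrac12\big(1-\cos(i\pi/k)\big)\in[\theta^2,2],\qquad0\le i\le k.$$
Lagrange interpolation gives numbers $l_i$, of sign $(-1)^i$, such that $R(0)=\sum_il_iR(s_i)$ whenever $\deg R\le k$. Taking $R=1$ and $R(s)=T_k(1+2\theta^2-2s)$ gives
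$$\sum_il_i=1,\qquad V:=\sum_i|l_i|=T_k(1+2\theta^2)\le e^{2k\theta}\le\sqrt m.$$
Let $\mu$ be uniform on the nodes, and let $l_i^\pm$ be the positive and negative parts of $l_i$. Define the probability measures
$$\nu_0=\frac\mu2+\frac1{V+1}\sum_il_i^+\delta_{s_i},\qquad\nu_1=\frac\mu2+\frac1{V+1}\Big(\delta_0+\sum_il_i^-\delta_{s_i}\Big).$$
They have the same moments up to order $k$, and all their atoms have mass at least $2/m$. Only $\nu_1$ has an atom at zero. We draw $s$ from $\nu_0$ or $\nu_1$ and define the modes as follows.

- For certification, the mode is $(1-2\epsilon s/\theta^2)e_1e_1^\top$. Its distance from $e_1e_1^\top$ is at most $t=4\sigma/(\ell\theta)^2<1$. The system has margin $\epsilon$ under $\nu_0$, and JSR equal to one under $\nu_1$.
- For prediction, the mode is $\pm(3\epsilon\sqrt s/\theta)e_1e_1^\top$, with a uniform sign. Its norm is at most $t=3\sqrt2\,\sigma/(\ell\theta)$. The origin is a successor of $e_1$ under $\nu_1$, and is at distance at least $3\epsilon$ from all successors of $e_1$ under $\nu_0$.

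In both cases, Proposition 5 with $d=\vartheta=1$ gives $\eta\le\sqrt2\,(6/(\ell\theta))^k$. Since $k\ge\min(m,\Lambda)/144$,
$$N^\star\ge\tfrac16\max\big(3,\Lambda/(6m)\big)^k\ge\tfrac16e^{c\,\Gamma(\Lambda)}.\qquad∎$$

In fixed dimension, the three complexities are therefore polynomially related when $m$ is bounded or $\kappa\ge m^3$. Superpolynomial gaps require many modes, so they do not contradict the three-mode experiments of [25].

### 5.3 Sampling on the sphere and computation time

**Remark 19.** Both separations persist under the sampling rule of [25], with $x$ uniform on the unit sphere, when the noise is $\mathcal N(0,\sigma^2I)$ with known $\sigma$.

For the lower bounds, use the last claim of Proposition 5 and couple the experiments one at a time. This covers any choice of unit initial states, even an adaptive one.

For the direct method, draw $r\sim\chi_n$ and $Z\sim\mathcal N(0,I)$, and replace $(x,y)$ by
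$$\Big(rx,\ ry+\sigma\sqrt{(r_0^2-r^2)_+}\,Z\Big).$$
This pair is within TV distance $\Pr(r>r_0)\le2^{n/2}e^{-r_0^2/4}$ of an experiment with Gaussian initial state and noise level $r_0\sigma$. For $r_0=C\sqrt{K'}$, the proof of Proposition 11 at level $K'$ absorbs this distance as it does outliers. Taking $K'$ to be a large multiple of $K^2$ gives (4) from $e^{CK^2}\log(2/\beta)$ samples. The upper bounds of Theorem 16 become $e^{C\log^2(M/\sigma)}$ and $e^{C\log^2m}$.

We claim no running time for Algorithm 1. At constant margin, a simpler direct test is efficient. It estimates the lifted operator of Blondel and Nesterov [3] from the data; the proof is in Appendix C.

**Proposition 20.** *Fix $n$, $\sigma$, $\epsilon$ and $L$. For admissible systems whose modes are known to satisfy $\|A_j\|\le L$, certification can be solved with $m^{O(1)}$ samples and arithmetic operations.*

## 6 Conclusion

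For switched linear systems with hidden modes, bounding the error of a model can require exponentially more data than certifying stability directly. Stability depends only on the convex hull of the successors of each state. Under noise, this hull can be much cheaper to learn than the individual successors, and these can be much cheaper than the matrices that produce them. Theorem 18 gives the cost of each level, in fixed dimension, up to a constant factor in the exponent.

Natural next steps are to turn Algorithm 1 into a practical numerical method, to find the exact constants in the exponents, and to make the same comparison for data from a single trajectory.

## A Proof of Proposition 5

Fix $x$ and let $s=t^2|\Pi x|^2/\sigma^2$. Let $\nu$ and $\nu'$ be the laws of $Dx/\sigma$ and $D'x/\sigma$. Relative to $\mathcal N(0,I)$, the two conditional densities of $(y-A_0x)/\sigma$ differ by
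$$f(z)=\int e^{b^\top z-|b|^2/2}\,d(\nu-\nu')(b).$$
For $Z\sim\mathcal N(0,I)$,
$$\mathbb Ef(Z)^2=\iint e^{b^\top b'}\,d(\nu-\nu')(b)\,d(\nu-\nu')(b')\le4\sum_{r\ge q}\frac{s^r}{r!},$$
because the terms of order $r<q$ in the exponential series integrate to zero. For $s\le q$, the last sum is at most $(es/q)^q$. So the conditional TV distance $\frac12\mathbb E|f(Z)|$ is at most
$$\min\big(1,(es/q)^{q/2}\big)\le(es/q)^p,\qquad p=\vartheta q/2.$$
For $v\ge0$, we have $v^p\le(4p/e)^pe^{v/4}$. With $v=|\Pi x|^2$, the conditional distance is therefore at most
$$(2\vartheta t^2/\sigma^2)^p\,e^{|\Pi x|^2/4}.$$
The last factor has mean $2^{d/2}$ for Gaussian $x$, and is at most $\sqrt2$ when $|x|\le1$. ∎

## B Proof of Lemma 10

Consider the span of the functions $Q\mapsto(\xi^\top Qx)^r$ on $SO(d)$, for $0\le r<q$ and $\xi,x\in\mathbb R^d$. It contains the constants, and its dimension $b$ satisfies
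$$b\le\sum_{r<q}\binom{d+r-1}r^2\le q^{2d}.$$
Let $f:SO(d)\to\mathbb R^b$ list an orthonormal basis for the Haar measure. The span is invariant under left multiplication, so $|f(Q)|^2=b$ for all $Q$.

Draw $J=64b^2$ independent Haar matrices $Q_j$. Put $\bar f=\frac1J\sum_jf(Q_j)$ and $G=\frac1J\sum_jf(Q_j)f(Q_j)^\top$. Then $\mathbb E|\bar f-\mathbb Ef|^2\le b/J$ and $\mathbb E\|G-I\|_F^2\le b^2/J$. By Markov's inequality, some draw has $|\bar f-\mathbb Ef|\le1/(4\sqrt b)$ and $\|G-I\|\le1/4$. For this draw, set
$$\pi_j=\frac1J\Big(1+f(Q_j)^\top G^{-1}(\mathbb Ef-\bar f)\Big).$$
Then $\pi_j\ge2/(3J)\ge1/(96q^{4d})$ and $\sum_j\pi_jf(Q_j)=\mathbb Ef$. Thus the weights sum to one and reproduce the required moments. ∎

## C Proof of Proposition 20

Here constants may depend on $n,\sigma,\epsilon$ and $L$. Suppose that $\mathcal A$ has margin $\epsilon$. Since $(1+\epsilon/L)A_j\in\mathcal A_\epsilon$, Lemma 4 bounds the spectral norm of every product of $T$ modes by $\epsilon^{-1}(1+\epsilon/L)^{-T}$. Fix a constant $T$ for which this is at most $1/(2\sqrt n)$.

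Choose an even $k=O(\log m)$ with $2^k\ge2nm^T$. For independent random modes, define
$$\Theta=\sum_{i\in[n]}\mathbb E|A_{j_T}\cdots A_{j_1}e_i|^k.$$
With margin $\epsilon$, we have $\Theta\le\frac12m^{-T}n^{-k/2}$. If $\rho(\mathcal A)\ge1$, some product of $T$ modes has norm at least one, so $\Theta\ge m^{-T}n^{-k/2}$. It therefore suffices to estimate $\Theta$ to inverse polynomial accuracy in $m$.

Let $\mathcal K$ map a form $V$ of degree $k$ to the form $\sum_jp_jV(A_jx)$. Then $\Theta$ is obtained by applying $\mathcal K$ to $|x|^k$ a total of $T$ times and summing the values at the $e_i$.

Let $a$ and $b$ be multi-indices of degree $k$. The polynomial $\mathbb E[y^a\mid x]$ equals $\mathcal K(x^a)$ plus terms of lower degree. By the orthogonality of the Hermite polynomials $\mathrm{He}_b$, the coefficient of $x^b$ in $\mathcal K(x^a)$ is therefore the mean of
$$y^a\,\mathrm{He}_b(x)/b!.$$
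We have $\mathbb E|y|^{4k}\le(Ck)^{2k}$ and $b!\ge(k/C)^k$. Also $\mathbb E\,\mathrm{He}_b(x)^4\le(Ck)^{2k}$, because $\mathrm{He}_b(x)=\mathbb E_Z(x+\mathrm iZ)^b$ with $Z\sim\mathcal N(0,I)$. So this statistic has second moment at most $C^k=m^{O(1)}$.

The matrix of $\mathcal K$ thus has polynomial size and polynomially bounded entries. By Chebyshev's inequality and a union bound, polynomially many samples estimate all its entries to any prescribed inverse polynomial accuracy, with probability at least $2/3$. Since $T$ is constant, substituting these estimates gives $\Theta$ to the required accuracy in polynomially many operations. ∎
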